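# Biconjugates of suprema of distance functions and weak sequential completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a family of convex functions on a real Banach space $X$ that is equi-Lipschitz on bounded sets, we give necessary and sufficient conditions for biconjugation to commute with all finite-valued suprema formed from its members and additive constants. We then take the distance functions $\|\cdot-a\|$. The formula holds for all bounded sets of centres $a$ if and only if relative Chebyshev radii are determined by finite subsets, and if and only if the slices of the dual unit ball satisfy an interiority-type condition. This is the case in reflexive spaces, in stable spaces and in subspaces of $L$-embedded spaces. On the other hand, whatever the norm, at each point of $X^{**}\setminus X$ that is the weak* limit of a sequence in $X$ the formula fails for some bounded set of centres. Hence its validity forces weak sequential completeness and characterizes reflexivity among the spaces not containing $\ell_1$. Weak sequential completeness is not sufficient, even after renorming.

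*2020 Mathematics Subject Classification:* 46N10, 46B20, 49N15, 41A65.

*Key words and phrases:* Biconjugate functions, regularity conditions, Chebyshev radius, stable spaces, $L$-embedded spaces.

## 1. Introduction

A convex minimization problem in a nonreflexive Banach space $X$ is often relaxed by replacing its data with their biconjugates, defined on $X^{**}$. To use the relaxed problem one must know that biconjugation commutes with the operations from which the original one was built. For sums and maxima of finitely many continuous convex functions it does. For an infinite family one has in general only

$$\Big(\sup_{t\in T}f_t\Big)^{**}\ge \sup_{t\in T}f_t^{**}.\tag{1}$$

The formula for a maximum is due to Fitzpatrick and Simons [7], and other proofs are given in [3, 17]. Boţ and Grad raised the question for infinite families. They proved in [2, Theorem 4.2] that, for proper convex lower semicontinuous functions with a proper supremum, (1) is an equality when $\operatorname{co}(\bigcup_t\operatorname{epi}f_t^*)$ is weak* closed. This condition is not necessary, since it may fail when $X=\mathbb R$. Recently Correa, Hantoute and López [5, Theorem 9] computed the left-hand side of (1) for countable families whose supremum is continuous somewhere. Their formula contains additional terms, one of them the biconjugate of $\limsup_t f_t$.

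In Section 2 we characterize the families, equi-Lipschitz on bounded sets, for which equality holds in (1) in a stable way, that is, also after passing to subfamilies and adding constants. The rest of the paper concerns the distance functions $\|\cdot-a\|$, whose suprema are the objective functions of minimax location problems. For linear functionals, equality for all bounded families just means that $X$ is reflexive. For distance functions the answer depends on the norm and gives a much larger class. In Section 3 we describe this class by a Helly-type property and by a condition on the dual unit ball. It contains the stable spaces of Krivine and Maurey [13] and all subspaces of $L$-embedded spaces.

In Section 4 we prove that every space in the class is weakly sequentially complete. This contains both the theorem of Guerre and Lapresté for stable spaces [11] and that of Godefroy for $L$-embedded spaces (see [12, Theorem IV.2.2]). We also show that the converse fails for every equivalent norm on a certain Schur space. Our characterizations are isometric, and we do not obtain a description of the spaces that can be renormed to belong to the class.

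Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$. The closed unit balls of $X$ and $X^*$ are $B$ and $B^*$. For $f:X\to\mathbb R\cup\{+\infty\}$ we put
$$f^*(x^*)=\sup_{x\in X}\{\langle x^*,x\rangle-f(x)\},\qquad f^{**}(z)=\sup_{x^*\in X^*}\{\langle z,x^*\rangle-f^*(x^*)\}\quad(z\in X^{**}).$$
We write $\operatorname{co}$ for the convex hull, $\delta_C$ for the indicator function of $C$ and $\partial f$ for the subdifferential. The symbol $\operatorname{cl}_{w^*}$ denotes the weak* closure of a set and the weak* lower semicontinuous hull of a function. For subsets of $X$ this closure is taken in $X^{**}$. We need three known results.

**Lemma 1.1** (cf. [2, Lemma 1.3]). *If $f:X\to\mathbb R$ is convex and continuous, then $f^{**}=f$ on $X$ and*
$$f^{**}(z)=\sup_U\ \inf_{x\in U\cap X}f(x),$$
*where $U$ runs over the weak\* neighbourhoods of $z$. If $f$ is $L$-Lipschitz, so is $f^{**}$.*

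**Lemma 1.2.** *Let $g_1,\dots,g_n:X\to\mathbb R$ be convex and continuous, let $C\subseteq X$ be convex and let $z\in\operatorname{cl}_{w^*}(C)$. Then $\inf_C\max_i g_i\le\max_i g_i^{**}(z)$.*

*Proof.* We may suppose $C$ closed. By [7, Theorem 6] and [2, Theorem 2.9], the biconjugate of $\max_i g_i+\delta_C$ is $\max_i g_i^{**}+\delta_{\operatorname{cl}_{w^*}(C)}$. A function and its biconjugate have the same infimum. ∎

**Lemma 1.3** (Pták [15]). *Let $\mathcal G$ be a family of finite subsets of $\mathbb N$ and let $\gamma>0$. Suppose that for every finitely supported probability $\lambda$ on $\mathbb N$ some $G\in\mathcal G$ satisfies $\lambda(G)\ge\gamma$. Then there are $n_1<n_2<\cdots$ such that each set $\{n_1,\dots,n_k\}$ is contained in a member of $\mathcal G$.*

## 2. The Supremum of an Equi-Lipschitz Family

Let $T$ be a nonempty set and let the functions $f_t:X\to\mathbb R$, $t\in T$, satisfy

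$(H)$  each $f_t$ is convex, and on every bounded set the $f_t$ have a common Lipschitz constant.

Then their subgradients at the points of a bounded set are uniformly bounded. Moreover, for each $z\in X^{**}$ the numbers $f_t^{**}(z)-f_t(0)$ are bounded. The upper bound follows from Lemma 1.1 and Goldstine's theorem, and the lower one by taking subgradients at $0$.

A pair $(S,r)$, with $\emptyset\ne S\subseteq T$ and $r\in\mathbb R^S$, is called *admissible* if $\sup_{t\in S}(f_t(0)-r_t)<+\infty$. In that case
$$f_{S,r}=\sup_{t\in S}(f_t-r_t)$$
is finite, convex and Lipschitz on bounded sets.

A *staircase* for the family consists of a bounded sequence $(x_n)$ in $X$, indices $t_m\in T$, real numbers $r_m$ and an $\varepsilon>0$ such that, for every $m$,

$$f_{t_m}(x_n)\le r_m\quad(n>m),\qquad f_{t_m}\ge r_m+\varepsilon\ \text{ on }\operatorname{co}\{x_1,\dots,x_m\}.\tag{2}$$

Finally, for $z\in X^{**}$ define $h_z$ on $X^*$ by
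$$h_z=\inf_{t\in T}\big(f_t^*+f_t^{**}(z)\big).$$
The Young–Fenchel inequality gives $h_z\ge\langle z,\cdot\rangle$. Our regularity condition asks that this inequality survive the passage to the weak* lower semicontinuous hull.

**Theorem 2.1.** *Under $(H)$ the following statements are equivalent.*

(i) *For every admissible $(S,r)$ one has $f_{S,r}^{**}=\sup_{t\in S}(f_t^{**}-r_t)$.*

(ii) *For all $z\in X^{**}$ and $\varepsilon>0$,*
$$z\in\operatorname{cl}_{w^*}\{x\in X: f_t(x)\le f_t^{**}(z)+\varepsilon\ \ \forall t\in T\}.$$

(iii) *The following condition holds:*
$$(RC)\qquad \operatorname{cl}_{w^*}(h_z)\ge\langle z,\cdot\rangle\quad\forall z\in X^{**}.$$

(iv) *The family has no staircase.*

(v) *For every admissible $(S,r)$ and every nonempty bounded convex $C\subseteq X$,*
$$\inf_C f_{S,r}=\sup\Big\{\inf_C\max_{t\in F}(f_t-r_t):\ \emptyset\neq F\subseteq S\text{ finite}\Big\}.$$

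*Proof.* (i)⇒(ii). With $r_t=f_t^{**}(z)$ the pair $(T,r)$ is admissible and $f_{T,r}^{**}(z)=0$. Apply Lemma 1.1.

(ii)⇒(iii). If $x$ belongs to the set in (ii), then $h_z\ge\langle\cdot,x\rangle-\varepsilon$. This minorant is weak* continuous, so it also lies below $\operatorname{cl}_{w^*}(h_z)$. Let $x$ tend weak* to $z$, and then let $\varepsilon\downarrow0$.

(iii)⇒(iv). Suppose that (2) holds. Let $y_m$ minimize $f_{t_m}$ on $\operatorname{co}\{x_1,\dots,x_m\}$. By the optimality condition there is $x_m^*\in\partial f_{t_m}(y_m)$ with $\langle x_m^*,x_n-y_m\rangle\ge0$ for $n\le m$. Hence
$$f_{t_m}^*(x_m^*)=\langle x_m^*,y_m\rangle-f_{t_m}(y_m)\le\langle x_m^*,x_n\rangle-r_m-\varepsilon\qquad(n\le m).$$
The sequence $(x_m^*)$ is bounded. Let $x^*$ be a weak* cluster point of it, and let $z$ be a weak* cluster point of $(x_n)$. The first part of (2) gives $f_{t_m}^{**}(z)\le r_m$, so
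$$h_z(x_m^*)\le\langle x_m^*,x_n\rangle-\varepsilon\qquad(n\le m).$$
Therefore $\operatorname{cl}_{w^*}(h_z)(x^*)\le\langle x^*,x_n\rangle-\varepsilon$ for every $n$. It follows that $\operatorname{cl}_{w^*}(h_z)(x^*)\le\langle z,x^*\rangle-\varepsilon$, contradicting $(RC)$.

(iv)⇒(v). The inequality "$\ge$" is clear. Suppose it is strict. After adding a constant to $r$, we may assume that the right-hand side is negative and that the left-hand side exceeds $2\varepsilon$ for some $\varepsilon>0$. Put $g_t=f_t-r_t$ and $M=\sup_C f_{S,r}\in(0,+\infty)$.

Start with a nonempty finite set $F_1\subseteq S$. Given $F_n$, choose $x_n\in C$ with $g_t(x_n)<0$ for all $t\in F_n$. Then use the compactness of $\operatorname{co}\{x_1,\dots,x_n\}$ to choose a finite $F_{n+1}$, with $F_n\subseteq F_{n+1}\subseteq S$, such that $\max_{t\in F_{n+1}}g_t>2\varepsilon$ on this set. Let $S_0=\bigcup_nF_n$. For each $t\in S_0$ we have $g_t(x_n)<0$ for all large $n$.

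Let $\mathcal G$ consist of the finite sets $G\subseteq\mathbb N$ such that, for some $t\in S_0$, one has $g_t>\varepsilon$ on $\operatorname{co}\{x_n:n\in G\}$. Take a finitely supported probability $\lambda$ and put $x=\sum_n\lambda_nx_n$. Choose $t\in S_0$ with $g_t(x)>2\varepsilon$, and a continuous affine function $\ell\le g_t$ with $\ell(x)=g_t(x)$. The set
$$G=\{n:\lambda_n>0,\ \ell(x_n)>\varepsilon\}$$
belongs to $\mathcal G$, and
$$2\varepsilon<\sum_n\lambda_n\ell(x_n)\le\varepsilon+M\lambda(G).$$
So Lemma 1.3 applies with $\gamma=\varepsilon/M$. It gives $n_1<n_2<\cdots$ and $s_k\in S_0$ with $g_{s_k}>\varepsilon$ on $\operatorname{co}\{x_{n_1},\dots,x_{n_k}\}$.

Choose $k_1<k_2<\cdots$ such that $g_{s_{k_m}}(x_{n_k})<0$ for all $k\ge k_{m+1}$. The points $x_{n_{k_m}}$ and the indices $s_{k_m}$ form a staircase.

(v)⇒(i). In view of (1), only "$\le$" needs proof. Let $z\in X^{**}$ and let $U$ be a convex weak* open neighbourhood of $z$. By Goldstine's theorem, $z$ lies in the weak* closure of $C=U\cap\|z\|B$. Now (v) and Lemma 1.2 give
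$$\inf_{U\cap X}f_{S,r}\le\inf_Cf_{S,r}\le\sup_{t\in S}\big(f_t^{**}(z)-r_t\big).$$
Lemma 1.1 completes the proof. ∎

**Remark 2.1.** For a bounded family of linear functionals, (iv) is Grothendieck's double limit criterion [10] for relative weak compactness. Thus (i) holds for all families satisfying $(H)$ only if $X$ is reflexive. The step (iv)⇒(v) adapts to convex functions the method by which Pták [15] proved Krein's theorem. For the use of double limits in minimax theory see Simons [16].

## 3. Suprema of Distance Functions

The functions $d_a=\|\cdot-a\|$, $a\in X$, satisfy $(H)$, and
$$d_a^*=\langle\cdot,a\rangle+\delta_{B^*},\qquad d_a^{**}(z)=\|z-a\|.$$
For a nonempty $A\subseteq X$ and $r\in\mathbb R^A$ with $\sup_{a\in A}(\|a\|-r_a)<+\infty$, the formula in question is

$$\Big(\sup_{a\in A}\big(\|\cdot-a\|-r_a\big)\Big)^{**}(z)=\sup_{a\in A}\big(\|z-a\|-r_a\big).\tag{3}$$

We call $z\in X^{**}$ a *regular point* if (3) holds at $z$ for all such $(A,r)$ with $A$ bounded. The space $X$ is *ball regular* if every point of $X^{**}$ is regular. It is *fully ball regular* if (3) holds on $X^{**}$ for unbounded $A$ as well.

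A point $z$ is regular if and only if

$$z\in\operatorname{cl}_{w^*}\{x\in X:\|x-a\|\le\|z-a\|+\varepsilon\ \ \forall a\in\rho B\}\qquad\forall\rho,\varepsilon>0.\tag{4}$$

For necessity take $A=\rho B$ and $r_a=\|z-a\|$ in (3) and use Lemma 1.1. For sufficiency let $A\subseteq\rho B$. On the set in (4), the function whose biconjugate is taken in (3) is at most the right-hand side of (3) plus $\varepsilon$, and Lemma 1.1 applies again. In particular, the points of $X$ are regular, and so are all real multiples of a regular point.

Sets like the one in (4), with $\varepsilon=0$ and all $a\in X$, appear in the work of Godefroy and Kalton on the ball topology [9].

### 3.1. Regularity conditions on the dual unit ball

A *slice* of $B^*$ is a nonempty set
$$\Sigma=\{x^*\in B^*:\langle z,x^*\rangle>\alpha\},\qquad z\in X^{**},\ \alpha\in\mathbb R.$$
Let $\operatorname{int}$ denote the interior relative to $B^*$ with its weak* topology. The space $X$ is reflexive exactly when $\Sigma=\operatorname{int}\Sigma$ for every slice. We consider two weaker requirements:

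$$(RC_b)\qquad \Sigma\subseteq\operatorname{int}\big((\operatorname{cl}_{w^*}(\Sigma)+\eta B^*)\cap B^*\big)\quad\text{for every slice }\Sigma\text{ and every }\eta>0,$$

$$(RC_\infty)\qquad \Sigma\subseteq\operatorname{int}\big(\operatorname{cl}_{w^*}(\Sigma)\big)\quad\text{for every slice }\Sigma.$$

**Lemma 3.1.** *Condition $(RC_b)$ holds if and only if $(d_a)_{a\in\rho B}$ satisfies $(RC)$ for every $\rho>0$. Condition $(RC_\infty)$ holds if and only if $(d_a)_{a\in X}$ satisfies $(RC)$.*

*Proof.* Fix $z\in X^{**}$ and let $\bar z$ be the weak* upper semicontinuous hull of the restriction of $z$ to $B^*$. It is concave, $|\bar z|\le\|z\|$, and
$$\|z-a\|=\max_{u^*\in B^*}\big(\bar z(u^*)-\langle u^*,a\rangle\big)\qquad(a\in X).$$
Write $h_{z,\rho}$ for the function $h_z$ of the family $(d_a)_{a\in\rho B}$, and $h_{z,\infty}$ for that of $(d_a)_{a\in X}$. Both equal $+\infty$ outside $B^*$. For $y^*\in B^*$, Fan's minimax theorem [6] gives

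$$h_{z,\rho}(y^*)=\max_{u^*\in B^*}\big(\bar z(u^*)-\rho\|u^*-y^*\|\big),\qquad h_{z,\infty}(y^*)=\bar z(y^*).\tag{5}$$

The second identity is known, see [8]. For the slice $\Sigma$ defined by $z$ and $\alpha$ we have
$$\{\bar z>\alpha\}\subseteq\operatorname{cl}_{w^*}(\Sigma)\subseteq\{\bar z\ge\alpha\}.$$
Together with (5), this proves the assertion on $(RC_\infty)$.

Assume $(RC_b)$, and let $x^*\in B^*$ and $\alpha<\langle z,x^*\rangle$. By (5), $h_{z,\rho}\ge\alpha-\rho\eta$ on $(\operatorname{cl}_{w^*}(\Sigma)+\eta B^*)\cap B^*$, which is a relative neighbourhood of $x^*$. Letting $\eta\downarrow0$ and $\alpha\uparrow\langle z,x^*\rangle$ yields $(RC)$.

Conversely, assume $(RC)$ for every $\rho$. Let $x^*\in\Sigma$ and $\eta>0$, and take $\rho>(\|z\|-\alpha)/\eta$. Then $h_{z,\rho}>\alpha$ on a relative neighbourhood of $x^*$. For each $y^*$ in it, a maximizer $u^*$ in (5) satisfies $\bar z(u^*)>\alpha$ and $\|u^*-y^*\|\le\eta$. This is $(RC_b)$. ∎

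For nonempty sets $C,A\subseteq X$ with $A$ bounded, the *Chebyshev radius of $A$ relative to $C$* is
$$\operatorname{rad}_C(A)=\inf_{x\in C}\sup_{a\in A}\|x-a\|.$$

**Theorem 3.1.** *For a Banach space $X$ the following statements are equivalent.*

(a) *$X$ is ball regular.*

(b) *For every nonempty convex $C\subseteq X$ and every nonempty bounded $A\subseteq X$,*
$$\operatorname{rad}_C(A)=\sup\{\operatorname{rad}_C(F):\emptyset\ne F\subseteq A\text{ finite}\}.$$

(c) *There are no bounded sequences $(x_n)$, $(a_m)$ in $X$ and numbers $\alpha<\beta$ such that, for every $m$,*
$$\|x_n-a_m\|\le\alpha\quad(n>m),\qquad \operatorname{dist}(a_m,\operatorname{co}\{x_1,\dots,x_m\})\ge\beta.$$

(d) *Condition $(RC_b)$ holds.*

*Proof.* Statements (a) and (d) are equivalent by Theorem 2.1 and Lemma 3.1.

(a)⇒(b). Since $A$ is bounded, none of the radii changes when $C$ is intersected with a sufficiently large ball. Apply Theorem 2.1(v).

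(b)⇒(c). Given such sequences, take $C=\operatorname{co}\{x_n:n\in\mathbb N\}$ and $A=\{a_m:m\in\mathbb N\}$. Then $\operatorname{rad}_C(A)\ge\beta$, whereas $\operatorname{rad}_C(F)\le\alpha$ for every finite $F\subseteq A$.

(c)⇒(a). If (a) fails, Theorem 2.1 provides a staircase (2) with $f_{t_m}=d_{a_m}$ and $(a_m)$ bounded. Then $(r_m)$ is bounded. Passing to the same subsequence in $(x_m,a_m,r_m)$ preserves (2), so we may assume that $|r_m-s|<\varepsilon/3$ for all $m$ and some $s$. This contradicts (c) with $\alpha=s+\varepsilon/3$ and $\beta=s+2\varepsilon/3$. ∎

**Remark 3.1.** For finite $F$, Fenchel duality gives
$$\operatorname{rad}_C(F)=\max\Big\{\inf_{x\in C}\sum_{a\in F}\langle x_a^*,x-a\rangle:\ \sum_{a\in F}\|x_a^*\|\le1\Big\}.$$
Hence $(RC_b)$ is necessary and sufficient for all the location problems $\inf_{x\in C}\sup_{a\in A}\|x-a\|$, with $C$ convex and $A$ bounded, to have no gap with their duals in finitely supported multipliers.

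**Theorem 3.2.** *For a Banach space $X$ the following statements are equivalent.*

(a) *$X$ is fully ball regular.*

(b) *Let $C\subseteq X$ be bounded and convex, and consider a family of closed balls of which any finitely many have a common point in $C$. Then, for every $\varepsilon>0$, the balls with radii increased by $\varepsilon$ all have a common point in $C$.*

(c) *Condition $(RC_\infty)$ holds.*

*Proof.* Apply Theorem 2.1 to $(d_a)_{a\in X}$. Statement (c) is its condition (iii), by Lemma 3.1.

To derive (b) from condition (v), let $r_a$ be the infimum of the radii of the given balls with centre $a$. Then $\|a\|-r_a\le\sup_{x\in C}\|x\|$, so the pair is admissible, and the right-hand side of (v) is at most $0$. To derive (v) from (b), use the balls with centres $a$ and radii $r_a+\gamma$, where $\gamma$ is any number greater than the right-hand side of (v). ∎

### 3.2. Spaces in which the formula holds

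A space $X$ is *$L$-embedded* if $X^{**}=X\oplus_1X_s$ for some subspace $X_s$. Reflexive spaces, $L_1$-spaces and preduals of von Neumann algebras are examples [12]. A space is *stable* [13] if
$$\lim_{m,\mathcal U}\lim_{n,\mathcal V}\|x_n-a_m\|=\lim_{n,\mathcal V}\lim_{m,\mathcal U}\|x_n-a_m\|$$
for all bounded sequences and all free ultrafilters $\mathcal U,\mathcal V$ on $\mathbb N$.

**Theorem 3.3.** *Ball regularity and full ball regularity pass to closed subspaces. Every stable space is ball regular. Every closed subspace of an $L$-embedded space is fully ball regular.*

*Proof.* A staircase of distance functions in a subspace is also one in the whole space, which proves the first assertion.

For sequences as in Theorem 3.1(c), the first iterated limit above is at most $\alpha$ and the second is at least $\beta$. This proves the second assertion.

Let $X$ be $L$-embedded and write $z=u+s$ with $u\in X$, $s\in X_s$. The function $f=\sup_{a\in A}(d_a-r_a)$ is $1$-Lipschitz, so
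$$f^{**}(z)\le f(u)+\|s\|=\sup_{a\in A}\big(\|u-a\|+\|s\|-r_a\big)=\sup_{a\in A}\big(\|z-a\|-r_a\big).$$
Together with (1) and the first assertion, this proves the third. ∎

The last computation is the one used for Chebyshev centres in [1].

**Example 3.1.** The two regularity properties differ. On $\ell_1$, with unit vectors $e_n$, let
$$N(x)=\max\Big\{\|x\|_1,\ \sup_{k}\big(1+\tfrac1k\big)|x_1+\dots+x_k|\Big\}.$$
Restricting the supremum to $k\le K$ changes $N(x)$ by at most $\|x\|_1/K$. The truncated norm is stable, because $\ell_1$ is stable and the other term depends on finitely many coordinates. Hence $N$ is stable, and therefore ball regular.

Now put $a_m=-4me_m+2e_{m+1}$. Then $N(e_n-a_m)=4m+4$ for $n>m$, while $N(x-a_m)>4m+5$ for $x\in\operatorname{co}\{e_1,\dots,e_m\}$. This is a staircase with unbounded centres, so $N$ is not fully ball regular.

## 4. Weak Sequential Completeness

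### 4.1. Iterated biconjugates

Let $\mathcal L$ be the set of convex Lipschitz functions on $X$. For $w\in X^{**}$ define $U_w:\mathcal L\to\mathcal L$ by
$$(U_wg)(x)=g^{**}(x+w).$$
This operator preserves order. It commutes with translations of the argument, with adding constants and with multiplication by positive scalars. Also $U_0$ is the identity.

Part (a) of the next lemma is essentially contained in [7]. Part (c) is a form of the equal signs additivity of Brunel and Sucheston [4].

**Lemma 4.1.** *Let $w\in X^{**}$.*

(a) *If $C\subseteq X$ is convex and $w\in\operatorname{cl}_{w^*}(C)$, there is a net $(x_i)$ in $C$, weak\* convergent to $w$, such that*
$$g(x+\lambda x_i)\to(U_{\lambda w}g)(x)\qquad\forall g\in\mathcal L,\ x\in X,\ \lambda\in\mathbb R.$$

(b) *If $g,h\in\mathcal L$ and $g\le h$ on $(\rho+\|w\|)B$, where $\rho\ge0$, then $U_wg\le U_wh$ on $\rho B$.*

(c) *For $\lambda,\mu\ge0$ one has $U_{\lambda w}U_{\mu w}=U_{(\lambda+\mu)w}$.*

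*Proof.* (a) For each pair $i=(\mathcal F,\varepsilon)$, with $\mathcal F\subseteq\mathcal L$ finite and $\varepsilon>0$, Lemma 1.2 gives $x_i\in C$ such that $g(x_i)\le g^{**}(w)+\varepsilon$ for all $g\in\mathcal F$. Direct the pairs in the natural way. Since $X^*\subseteq\mathcal L$, the net converges weak* to $w$. The weak* lower semicontinuity of $g^{**}$ then gives $g(x_i)\to g^{**}(w)$ for every $g\in\mathcal L$. Apply this to $g(x+\lambda\,\cdot)$, whose biconjugate is $g^{**}(x+\lambda\,\cdot)$.

(b) Use (a) with $C=\|w\|B$.

(c) We may assume $\nu=\lambda+\mu>0$. By (a),
$$(U_{\lambda w}U_{\mu w}g)(x)=\lim_i g^{**}(x+\lambda x_i+\mu w).$$
By lower semicontinuity the limit is at least $g^{**}(x+\nu w)$. By convexity,
$$g^{**}(x+\lambda x_i+\mu w)\le\frac\lambda\nu\,g(x+\nu x_i)+\frac\mu\nu\,g^{**}(x+\nu w),$$
and the right-hand side converges to $g^{**}(x+\nu w)$. ∎

For $w_1,\dots,w_k\in X^{**}$ put
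$$[w_1,\dots,w_k]=U_{w_1}\cdots U_{w_k}\|\cdot\|\in\mathcal L.$$
In general this function depends on the order of the entries. Formula (3) gives only a one-sided estimate, but that is enough to remove the dependence.

**Lemma 4.2.** *If $w_1,\dots,w_k$ are regular points, then $[w_1,\dots,w_k]$ is invariant under permutations of its entries.*

*Proof.* Let $k\ge2$, $x\in X$, $\varepsilon>0$ and $\rho=\|w_1\|+\dots+\|w_{k-1}\|$. By (4), $w_k$ lies in the weak* closure of the set of those $y\in X$ for which
$$\|x+y+b\|\le[w_k](x+b)+\varepsilon\qquad\forall b\in\rho B.$$
Regard both sides as functions of $b$, apply $U_{w_1}\cdots U_{w_{k-1}}$ and evaluate at $b=0$. By Lemma 4.1(b),
$$[w_1,\dots,w_{k-1}](x+y)\le[w_1,\dots,w_k](x)+\varepsilon.$$
Letting $y$ tend weak* to $w_k$ and then $\varepsilon\downarrow0$, we obtain
$$[w_k,w_1,\dots,w_{k-1}]\le[w_1,\dots,w_k].$$
Thus a cyclic shift does not increase the function. Since $k$ shifts restore the original order, a cyclic shift leaves it unchanged.

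For $k=2$ this says that $[v,w]=[w,v]$. Applying $U_{w_1}\cdots U_{w_{k-2}}$ to this identity shows that, for every $k$, the last two entries may be interchanged. This transposition and the cyclic shift generate all permutations. ∎

### 4.2. The formula at limits of sequences

**Theorem 4.1.** *Let $X$ be a Banach space and let $z\in X^{**}$ be the weak\* limit of a sequence in $X$. If $z$ is a regular point, then $z\in X$.*

*Proof.* Let $y_n\to z$ in the weak* topology, put $M=\sup_n\|y_n\|<+\infty$, and suppose that $\delta=\operatorname{dist}(z,X)>0$. For $\mu\ge0$ let
$$\tau_\mu=[\mu z,-\mu z],$$
so that $\tau_0=\|\cdot\|$. All multiples of $z$ are regular. Hence Lemma 4.2 and Lemma 4.1(c) give, for $\lambda,\mu\ge0$,
$$U_{\lambda z}U_{-\lambda z}\tau_\mu=[\lambda z,-\lambda z,\mu z,-\mu z]=[\lambda z,\mu z,-\lambda z,-\mu z]=\tau_{\lambda+\mu}.$$
For each $n$, the point $z$ belongs to the weak* closure of $C_n=\operatorname{co}\{y_k:k\ge n\}$. The net $(x_i)$ in $C_n$ given by Lemma 4.1(a) therefore satisfies

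$$\lim_i\lim_j\tau_\mu\big(x+\lambda(x_i-x_j)\big)=\tau_{\lambda+\mu}(x)\qquad(x\in X,\ \lambda,\mu\ge0).\tag{6}$$

Taking $\mu=0$, we see that $\tau_\lambda(x)$ is $1$-Lipschitz in $x$ and $2M$-Lipschitz in $\lambda$, and that
$$\tau_1(0)=\lim_i\|x_i-z\|\ge\delta.$$

We choose inductively $v_n\in C_n-C_n$ such that

$$\tau_\mu(x+\lambda v_n)\ge\tau_{\lambda+\mu}(x)-2^{-n-1}\delta\tag{7}$$

for all $\lambda,\mu\in[0,1]$ and all $x\in\operatorname{co}\{0,v_1,\dots,v_{n-1}\}$. The triples $(x,\lambda,\mu)$ in question form a compact set. Both sides of (7) are Lipschitz on it, with a constant independent of the choice of $v_n\in C_n-C_n$. So it suffices to obtain (7), with half the error, on a sufficiently fine finite subset. By (6) this is achieved by $v_n=x_i-x_j$, choosing first $i$ and then $j$.

Let $\lambda_1,\dots,\lambda_p\ge0$ have sum $1$. Apply (7) for $n=p,p-1,\dots,1$, with
$$x=\sum_{k<n}\lambda_kv_k,\qquad\lambda=\lambda_n,\qquad\mu=\sum_{k>n}\lambda_k.$$
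This yields
$$\Big\|\sum_{n=1}^p\lambda_nv_n\Big\|=\tau_0\Big(\sum_{n=1}^p\lambda_nv_n\Big)\ge\tau_1(0)-\frac\delta2\ge\frac\delta2.$$
But $(v_n)$ is weakly null, because $v_n\in C_n-C_n$ and $(y_n)$ is weakly Cauchy. This contradicts Mazur's theorem. ∎

**Remark 4.1.** The induction leading to (7) is the standard way of extracting a sequence from an $\ell_1$-type, see [13, 14]. In stable spaces the required commutativity is part of the definition. Here it is supplied by Lemma 4.2, and only for the functions generated by points of the bidual. This restriction is what allows arbitrary reflexive and $L$-embedded spaces to be included.

**Corollary 4.1.** *A Banach space is weakly sequentially complete if and only if every weak\* limit in $X^{**}$ of a sequence in $X$ is a regular point. In particular, ball regular spaces are weakly sequentially complete. A space containing no isomorphic copy of $\ell_1$ is ball regular if and only if it is reflexive.*

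*Proof.* The first two assertions follow from Theorem 4.1, since the points of $X$ are regular. By Rosenthal's $\ell_1$-theorem, every bounded sequence in a weakly sequentially complete space not containing $\ell_1$ has a weakly convergent subsequence. Such a space is therefore reflexive. Reflexive spaces are ball regular by Theorem 3.3. ∎

Thus, for every equivalent norm on $c_0$, on $C[0,1]$ or on the James space, there are a bounded set $A$ and a convex set $C$ for which the equality in Theorem 3.1(b) fails.

### 4.3. Equivalent norms

**Theorem 4.2.**

(a) *There is a Banach space with the Schur property and an unconditional basis which is not ball regular in any equivalent norm.*

(b) *A Banach space is ball regular in every equivalent norm if and only if it is reflexive.*

*Proof.* (a) Let $X_k$ be $\ell_1(\mathbb N\times\{1,\dots,k\})$, with unit vectors $e_{n,i}$ and with the norm
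$$\|x\|=\sup\Big\{\sum_{i=1}^k\ \sum_{n_{i-1}<n\le n_i}|x(n,i)|:\ 0=n_0\le n_1\le\dots\le n_k\Big\}.$$
This norm lies between $\|x\|_1/k$ and $\|x\|_1$. The $\ell_1$-sum $X$ of the spaces $X_k$ has the Schur property and an unconditional basis.

Fix $k$ and take $p_i\in\operatorname{co}\{e_{n,i}:n\in\mathbb N\}\subseteq X_k$ for $i=1,\dots,k$. Suppose that the supports of $p_1,\dots,p_k$, viewed in the first coordinate, follow one another in this order. Then $\|p_1+\dots+p_k\|=k$. If they follow one another in the reverse order, at most one $p_i$ contributes to each sum defining the norm, so $\|p_1+\dots+p_k\|=1$.

Let $w_i\in X^{**}$ be a weak* cluster point of $(e_{n,i})_n$. It lies in the weak* closure of $\operatorname{co}\{e_{n,i}:n\ge m\}$ for every $m$. Apply Lemma 4.1(a) to the entries one after another, from left to right, each time with $m$ beyond the supports already chosen. This gives

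$$[w_1,\dots,w_k](0)=k,\qquad[w_k,\dots,w_1](0)=1.\tag{8}$$

Suppose that $|\cdot|$ is a ball regular norm on $X$ with $\|\cdot\|\le|\cdot|\le K\|\cdot\|$, and denote the brackets formed with it by $[\,\cdot\,]'$. By (8) and Lemma 4.2,
$$k\le[w_1,\dots,w_k]'(0)=[w_k,\dots,w_1]'(0)\le K.$$
This is impossible for $k>K$.

(b) Reflexive spaces are ball regular in every equivalent norm. Conversely, a nonreflexive ball regular space contains a copy of $\ell_1$, by Corollary 4.1. An equivalent norm on a closed subspace extends to an equivalent norm on the whole space. Hence the space can be renormed to contain $X_2$ isometrically. The computation (8), carried out in $X_2$, and Lemma 4.2 show that $X_2$ is not ball regular. By Theorem 3.3, neither is the renormed space. ∎
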